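\documentclass[pre,aps,onecolumn]{revtex4}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\spec}{\operatorname{sp}}
\newcommand{\bA}{{\bf A}}
\newcommand{\bB}{{\bf B}}
\newcommand{\bH}{{\bf H}}
\newcommand{\bP}{{\bf P}}
\newcommand{\bT}{{\bf T}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bk}{{\bf k}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bx}{{\bf x}}

\begin{document}

\title{On the Eigenvalues Missed by the Resolvent of Multi-Space Euclidean Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine for which kernels $\Gamma$ the free-probability equation of Battista and Monasson describes the centered sum of $L$ independent $N\times N$ Euclidean random matrices on a torus. For $L$ proportional to $N$, it gives the density of eigenvalues if and only if $\Gamma$ is square integrable. It locates all the eigenvalues if and only if the region where $|\Gamma|>t$ has volume $o(t^{-3})$. For $L\sim\alpha N^a$ with $a>0$ and square-integrable $\Gamma$, the exponent $3$ becomes $2+\min(a,\frac{2}{1+a})$, so adding spaces can first create outliers and then remove them. For kernels with power-law tails we compute the law of the outliers. The three-dimensional Coulomb kernel is exactly critical. We also construct two kernels with the same limiting resolvent, only one of which has outliers.
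\end{abstract}
\maketitle

\section{Introduction}

The entries of a Euclidean Random Matrix (ERM) are the values of a kernel $\Gamma$ at the distances between $N$ random points \cite{mpz}. These matrices describe vibrations, relaxation and waves in disordered media \cite{review}. The relevant kernel is often singular: in three dimensions, light scattering leads to $\cos(k_0r)/r$ \cite{waves}. At high density such a singularity does not affect the leading eigenvalues. For points drawn in the unit torus ${\cal H}_D$ and any square-integrable $\Gamma$, the eigenvalues of the ERM with zero diagonal, divided by $N$, tend to the Fourier coefficients $\hat\Gamma(\bk)$, $\bk\in\mathbb{Z}^D$ \cite{kg}.

Motivated by the storage of spatial maps in neural networks \cite{prl}, Battista and Monasson \cite{bm} introduced Multi-space ERM (MERM),
\begin{equation}\label{C}
C_{ij}=\frac1L\sum_{\ell=1}^L\Gamma(\br_i^\ell-\br_j^\ell)\ ,
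\end{equation}
where the $NL$ points $\br_i^\ell$ are independent and uniform in ${\cal H}_D$. For $L/N\to\alpha$, they derived by non-rigorous free-probability and replica arguments the equation
\begin{equation}\label{bmeq}
z=\sum_{\bk\ne{\bf 0}}\frac{\alpha\,\hat\Gamma(\bk)}{\alpha+s\,\hat\Gamma(\bk)}-\frac1s
\end{equation}
for the resolvent $s(z)$ of $\bf C$. They expected it to account for every eigenvalue except the extensive one, which is attached to $\bk={\bf 0}$. They tested it on bounded kernels, proposed to use it for other functions $\Gamma$, and called for a mathematical study.

Hereafter we find exactly how far (\ref{bmeq}) extends. Let $\omega(t)$ be the volume of the region where $|\Gamma|>t$, and remove the mean and the diagonal of $\bf C$. For $0<\alpha<\infty$, the equation gives the density of eigenvalues if and only if $\Gamma\in L^2$. It gives the whole spectrum if and only if $t^3\omega(t)\to0$. When $\omega(t)\sim c\,t^{-p}$ with $2<p<3$, every compact interval of positive length outside the predicted support, including those between its connected components, holds a number of eigenvalues of order $N^{3-p}$. We also treat every $L$ that grows at most polynomially with $N$. The regime $L\propto N$ of \cite{bm} turns out to be the most fragile one.

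For matrices with independent entries, outliers are governed by the fourth moment \cite{baiyin,abp}. Biroli, Bouchaud and Potters \cite{bbp} proposed to view a large entry as a rank-two perturbation of the bulk. Diaconu \cite{diaconu} and Han \cite{han} proved the resulting limit laws at the critical tail. Han's work is the closest to ours in method, and we borrow from it the use of the inequalities of \cite{bvh} on the truncated matrix. For $L\gg N$, our critical exponent is the band-matrix exponent of \cite{bgp}, evaluated at $NL$ terms per row. Approximating a kernel by finitely many modes is a standard step for inner-product kernel matrices \cite{cs,fm}. For nonnegative summable $\hat\Gamma$, the density of eigenvalues alone can be obtained from Marchenko--Pastur theorems for dependent entries, {\em e.g.} \cite{bvz}. We know of no earlier theorem on the outliers of MERM.

Two difficulties are specific to this ensemble. First, the large entries depend on the rest of the matrix through the positions. We handle this with an estimate that holds simultaneously on all small sets of sites. Second, the matrix built from the high Fourier modes must be bounded by the $L^2$ norm of its kernel, with no logarithmic loss.

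The results are stated in Section~\ref{sec:results}. Kernels with finitely many modes are studied in Section~\ref{sec:finite}, and general kernels in Section~\ref{sec:general}. The lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:app} gives examples, and Section~\ref{sec:concl} concludes.

\section{Spectrum of MERM: implicit equation and main results}\label{sec:results}

\subsection{Normalization}

The dimension $D$ is fixed. The kernel $\Gamma$ is real, even, integrable and not almost everywhere constant. The number $L=L(N)\ge1$ is bounded by a power of $N$. We set
\begin{equation}
S=\sqrt{N(N+L)}\ ,\qquad \tau_N=\frac NS\ ,\qquad\text{so that}\qquad \frac{NL}{S^2}=1-\tau_N^2\ ,
\end{equation}
and assume that $\tau_N\to\tau\in[0,1]$. If $L/N\to\alpha$, then $\tau=(1+\alpha)^{-1/2}$. For an even function $f$, let $\bH[f]$ be the matrix with zero diagonal and entries
\begin{equation}
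H[f]_{ij}=\frac1S\sum_{\ell=1}^Lf(\br_i^\ell-\br_j^\ell)\qquad(i\ne j)\ .
\end{equation}
We study $\bH=\bH[g]$, where $g=\Gamma-\hat\Gamma({\bf 0})$. With $\bu=(1,\dots,1)/\sqrt N$,
\begin{equation}\label{CH}
{\bf C}=\big(\Gamma({\bf 0})-\hat\Gamma({\bf 0})\big)\,{\bf Id}+\frac SL\big(\bH+\vartheta\,\bu\bu^T\big)\ ,\qquad\vartheta=\frac{NL}{S}\,\hat\Gamma({\bf 0})\ .
\end{equation}
For a singular kernel, $\Gamma({\bf 0})$ is an arbitrary number. The rank-one part is restored in Section~\ref{sec:ext}.

We call each triple $(i,j,\ell)$ with $i<j$ a {\em term}, with value $g(\br_i^\ell-\br_j^\ell)$. By translation invariance, any two terms are independent, and so are all the terms in a given row. In particular, the entries of $\bH$ above the diagonal are pairwise independent. We write w.h.p.\ for ``with probability tending to one'', and $n_\bX(I)$ for the number of eigenvalues of $\bX$ in $I$. The letter $C$ denotes constants independent of $N$.

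\subsection{The implicit equation}

For $\Gamma\in L^2$, define
\begin{equation}\label{Z}
Z(\theta)=\theta+(1-\tau^2)\sum_{\bk\ne{\bf 0}}\frac{\hat\Gamma(\bk)^2}{\theta-\tau\hat\Gamma(\bk)}=\theta+\int\frac{\rho(dy)}{\theta-y}\ ,
\end{equation}
where $\rho$ is a finite positive measure. By the free L\'evy--Khintchine theorem \cite[Lecture 13]{ns}, there is a compactly supported law $\mu$ with free cumulants
\begin{equation}\label{kappa}
\kappa_1=0\ ,\qquad\kappa_n=(1-\tau^2)\,\tau^{n-2}\sum_{\bk\ne{\bf 0}}\hat\Gamma(\bk)^n\quad(n\ge2)\ .
\end{equation}
The function $F(z)=1/\int(z-x)^{-1}\mu(dx)$ satisfies $Z(F(z))=z$ for $\operatorname{Im}z>0$. This is equation (\ref{bmeq}) with the diagonal removed. Indeed, for $s=-\alpha\tau/\theta$, the right-hand side of (\ref{bmeq}) equals $\sum_{\bk\ne{\bf 0}}\hat\Gamma(\bk)+Z(\theta)/(\alpha\tau)$ whenever the series converges absolutely. The predicted spectrum is the set $\Sigma$ given by
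\begin{equation}
{\cal P}=\{0\}\cup\{\tau\hat\Gamma(\bk):\bk\ne{\bf 0}\}\ ,\qquad\Theta=\{\theta\in\R\setminus{\cal P}:Z'(\theta)>0\}\ ,\qquad\Sigma=\R\setminus Z(\Theta)\ .
\end{equation}
The following lemma is a version of the criterion of Silverstein and Choi \cite{sc}.

\begin{lemma}\label{lem:support}
(a) The set $\Sigma$ is compact and contains the support of $\mu$. On $\R\setminus\Sigma$, $F$ extends analytically as the increasing inverse of $Z|_\Theta$.
(b) If $\tau<1$, $\Sigma$ is the support of $\mu$. If $\tau=1$, $\Sigma={\cal P}$.
(c) If $(\tau',\hat\Gamma')\to(\tau,\hat\Gamma)$ in $[0,1]\times\ell^2$, then the moments of $\mu'$ converge to those of $\mu$, and $\Sigma'$ is eventually contained in any neighborhood of $\Sigma$.
\end{lemma}

\begin{proof}
Let $I(\theta)=\int|\theta-y|^{-2}\rho(dy)$. We have $\operatorname{Im}Z(\theta)=(1-I(\theta))\operatorname{Im}\theta$, so $I(F(z))<1$. By Cauchy--Schwarz, the difference quotient of $Z$ between two points of $\{I<1\}$ has positive real part. Hence $Z$ is injective on this set and increasing on $\Theta$. Near $\theta\in\Theta$, the local inverse of $Z$ must then coincide with $F$. It is real and nonzero on the real axis, so $\mu$ has no mass near $Z(\theta)$. Since $Z(\Theta)$ is open and contains two half-lines, (a) follows.

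Let $\tau<1$, and let $x$ lie outside the support of $\mu$. Cauchy--Schwarz gives $|F(z)-z|^2\le\rho(\R)$. Thus $F$ is analytic near $x$, with $F(x)\ne0$ and $F'(x)>0$. Fatou's lemma gives $I(F(x))\le1-1/F'(x)<1$. Every nonzero point of $\cal P$ is an atom of $\rho$, so $F(x)\in\Theta$ and $x=Z(F(x))$. For $\tau=1$ we simply have $Z(\theta)=\theta$. This proves (b).

For (c), the cumulants (\ref{kappa}) converge. Moreover $Z$ and its derivative converge uniformly at positive distance from $\cal P$, and we conclude with (a).
\end{proof}

For $\tau=0$, $\mu$ is a semi-circle law. For $\tau=1$, $\Sigma$ is the spectrum of a single high-density ERM. We say that $\bH$ has {\em no outliers} if, for every $\epsilon>0$, w.h.p.\ $\spec(\bH)\subset\Sigma+[-\epsilon,\epsilon]$.

\subsection{Main results}

\begin{theorem}[Density]\label{th:bulk}
If $\Gamma\in L^2$, the empirical law of the eigenvalues of $\bH$ converges weakly, in probability, to $\mu$. If $\Gamma\notin L^2$ and $L/N\to\alpha\in(0,\infty)$, a finite fraction of the eigenvalues escapes to infinity: there is $c_0>0$ such that $\liminf\frac1N\E\,n_\bH(\R\setminus[-x,x])\ge c_0$ for every $x$.
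\end{theorem}

\begin{theorem}[Absence of outliers]\label{th:iff}
Let $\Gamma\in L^2$ and $L\sim\alpha N^a$, with $\alpha,a\in(0,\infty)$. Then $\bH$ has no outliers if and only if
\begin{equation}\label{pc}
\lim_{t\to\infty}t^{\,p_c(a)}\,\omega(t)=0\ ,\qquad p_c(a)=2+\min\Big(a,\frac2{1+a}\Big)\ .
\end{equation}
The largest value of $p_c$ is $p_c(1)=3$, and the condition $t^3\omega(t)\to0$ is sufficient for every polynomially bounded $L(N)$.
\end{theorem}

\begin{theorem}[Law of the outliers]\label{th:law}
Assume that $t^p\omega(t)\to c\in(0,\infty)$ with $p>2$. Let $\nu_N=\frac c2\,N^2L/S^p$, and let $[x_1,x_2]$ be a compact interval disjoint from $\Sigma$.
\begin{enumerate}
\item[(a)] If $\nu_N\to0$, there are no outliers.
\item[(b)] If $\nu_N\to\nu\in(0,\infty)$, let $\Xi$ be a Poisson process on $(0,\infty)$ with intensity $\nu p\,t^{-p-1}dt$. The eigenvalues of $\bH$ converge in law, as a point process on $\R\setminus\Sigma$, to $\{Z(\theta):\theta\in\Theta,\ |\theta|\in\Xi\}$. For $x>\max\Sigma$,
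\begin{equation}
\Pb\big(\max\spec(\bH)\le x\big)\to\exp\big(-\nu\,F(x)^{-p}\big)\ .
\end{equation}
A unit eigenvector with eigenvalue $z\in[x_1,x_2]$ has squared overlap $Z'(F(z))+o(1)$, in probability, with one of the two-site vectors $({\bf e}_i\pm{\bf e}_j)/\sqrt2$.
\item[(c)] If $\nu_N\to\infty$, then in probability
\begin{equation}\label{fill}
\frac{n_\bH([x_1,x_2])}{\nu_N}\to\int_{x_1}^{x_2}\frac{p\,F'(x)}{|F(x)|^{p+1}}\,dx\ .
\end{equation}
\end{enumerate}
\end{theorem}

The exponent (\ref{pc}) comes from comparing the largest of the $N^2L/2$ terms with $S$. For $L\ll N$, the scale $S\simeq N$ is set by the Fourier modes and does not grow with $L$, so each new space only adds chances for a large term. For $L\gg N$, the scale $S\simeq\sqrt{NL}$ eventually overtakes the largest term.

\subsection{A matrix concentration inequality}

Let $\bX={\bf Z}_0+\sum_m{\bf Z}_m$ be symmetric, with ${\bf Z}_0$ deterministic and the other ${\bf Z}_m$ independent, centered and of norm at most $R$. Let $\sigma^2=\|\E(\bX-{\bf Z}_0)^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $\bX$. Let $\bX_{\rm free}$ be the matrix whose entries form a semicircular family with the same mean and covariance, in a $C^*$-algebra with a faithful trace. Then $\|\bX_{\rm free}-{\bf Z}_0\|\le2\sigma$.

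We use the sharp matrix concentration theorem of Brailovskaya and van Handel \cite[Sec.~2.3.2]{bvh}, which builds on \cite{bbvh}, in the following form. If the size of $\bX$ is bounded by a power of $N$, then for each fixed $m_0$, with probability at least $1-N^{-m_0}$,
\begin{equation}\label{bvh}
\spec(\bX)\subset\spec(\bX_{\rm free})+C\,\big(\sqrt{v\sigma}+v+R^{1/3}\sigma^{2/3}+R\big)\log N\cdot[-1,1]\ .
\end{equation}

\section{Spectrum of MERM: case of finitely many modes}\label{sec:finite}

For a set $\cal J$ of sites, let $\bP_{\cal J}$ be the orthogonal projector on the span of $\bu$ and of the ${\bf e}_j$, $j\in{\cal J}$. We call a sequence of random symmetric matrices $\bA$ {\em regular with limit $(\mu,\Sigma)$} if it has the two following properties.
\begin{enumerate}
\item[(R1)] For every $\epsilon>0$, w.h.p.\ $\spec(\bA)\subset\Sigma+[-\epsilon,\epsilon]$.
\item[(R2)] For every continuous function $\varphi$ and every sequence $n_N=o(N)$, in probability,
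\[
\max_{|{\cal J}|\le n_N}\Big\|\,\bP_{\cal J}\Big(\varphi(\bA)-\int\varphi\,d\mu\Big)\bP_{\cal J}\,\Big\|\to0\ .
\]
\end{enumerate}
Property (R2), applied to single sites, implies that the empirical law of the eigenvalues tends to $\mu$. Because of the maximum, it also applies to sets $\cal J$ that depend on $\bA$.

Let $h\ne0$ be the Fourier series of $g$ truncated to $|\bk|\le K$, for a fixed $K$. Let $\mu_h$ and $\Sigma_h$ be the law and the set attached to $h$.

\begin{proposition}\label{prop:finite}
The matrix $\bA=\bH[h]$ is regular with limit $(\mu_h,\Sigma_h)$.
\end{proposition}

The proof occupies the rest of this section. Write $h(\br-\br')=\sum_{m=1}^d\lambda_m\phi_m(\br)\phi_m(\br')$, where the $\phi_m$ are the modes $\sqrt2\cos(2\pi\bk\cdot\br)$ and $\sqrt2\sin(2\pi\bk\cdot\br)$ with nonzero coefficient. Note that $\sum_m\phi_m^2=d$. Let $\bV$ be the $N\times dL$ matrix with entries $\phi_m(\br_i^\ell)$, and let $\boldsymbol\Lambda$ be the diagonal matrix of the $\lambda_m$, each repeated $L$ times. Then
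\begin{equation}
\bA=\bW\boldsymbol\Lambda\bW^T-z_0\,{\bf Id}\ ,\qquad\bW=\bV/\sqrt S\ ,\qquad z_0=L\,h({\bf 0})/S\ .
\end{equation}

\subsection{Location of the spectrum}

By passing to subsequences, it is enough to prove (R1) in two cases.

{\em Case $L\ge N^{1.1}$.} Here $\tau=0$ and $\Sigma_h=[-2\|h\|_2,2\|h\|_2]$. We apply (\ref{bvh}) to $\bA$, with one summand per space. We have $R\le N\|h\|_\infty/S\le CN^{-1/20}$. Pairwise independence of the entries gives $\sigma\le\|h\|_2$ and $v\le CN^{-1/2}$. Thus w.h.p.\ $\|\bA\|\le2\|h\|_2+o(1)$.

{\em Case $L\le N^{1.1}$.} For real $z$, consider
\begin{equation}
\bX(z)=\begin{pmatrix}-(z+z_0)&\bW\\\bW^T&-\boldsymbol\Lambda^{-1}\end{pmatrix}
=\begin{pmatrix}1&-\bW\boldsymbol\Lambda\\0&1\end{pmatrix}
\begin{pmatrix}\bA-z&0\\0&-\boldsymbol\Lambda^{-1}\end{pmatrix}
\begin{pmatrix}1&0\\-\boldsymbol\Lambda\bW^T&1\end{pmatrix}.
\end{equation}
This matrix has one independent summand per point $\br_i^\ell$. The entries of $\bW$ are centered and uncorrelated, with variance $1/S$. Hence $R,v\le CN^{-1/2}$ and $\sigma^2=\max(N,dL)/S\le CN^{1/20}$. The error in (\ref{bvh}) is at most $CN^{-3/20}\log N$.

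In the free model, $\bW_{\rm free}$ has free semicircular entries of variance $1/S$. The free Wick formula shows that the $n$-th moment of $\bW_{\rm free}\boldsymbol\Lambda\bW_{\rm free}^*$ is exactly
\[
\sum_{\pi\in NC(n)}\ \prod_{\beta\in\pi}\frac{N^{|\beta|-1}}{S^{|\beta|}}\Tr\boldsymbol\Lambda^{|\beta|}\ ,
\]
where $NC(n)$ is the set of non-crossing partitions. So $\bA_{\rm free}=\bW_{\rm free}\boldsymbol\Lambda\bW_{\rm free}^*-z_0$ has the cumulants (\ref{kappa}) of $h$, with $\tau_N$ in place of $\tau$. The trace being faithful, its spectrum is the support of this law. By Lemma~\ref{lem:support}, it lies within $\epsilon/2$ of $\Sigma_h$ for large $N$.

Let $z$ be at distance at least $\epsilon$ from $\Sigma_h$. The factorization above gives $\|\bX_{\rm free}(z)^{-1}\|\le C(1+\sigma^2)\le CN^{1/20}$, uniformly in $z$. By (\ref{bvh}), $\|\bX(z)^{-1}\|\le CN^{1/20}$ with probability at least $1-N^{-4}$. Since $(\bA-z)^{-1}$ is a block of $\bX(z)^{-1}$, $\bA$ then has no eigenvalue within $N^{-1/20}/C$ of $z$. We always have $\|\bA\|\le N^2$ for large $N$. A union bound over a grid of mesh $1/N$ in $[-N^2,N^2]$ proves (R1).

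\subsection{Averaged moments}

Let $m_n$ be the $n$-th moment of $\mu_h$. We claim that
\begin{equation}\label{mom}
\|\E\,\bA^n-m_n\,{\bf Id}\|\to0\ .
\end{equation}
Expand $\sum_j(\bA^n)_{1j}$ over walks of $n$ steps starting from site $1$, each step being labelled by a space. The expectation factorizes over spaces. It vanishes if some site meets exactly one step of some space, because $h$ has zero mean. In the remaining patterns, each space is used at least twice and meets at most as many sites as it has steps.

Suppose such a pattern has $n_1$ sites and $n_2$ spaces. The bipartite site--space incidence graph is connected and has at most $n$ edges, so $n_1+n_2\le n+1$. The pattern contributes at most
\[
C\,\frac{N^{n_1-1}L^{n_2}}{S^n}=C\,N^{n_1+n_2-n-1}\,\tau_N^{\,n-2n_2}(1-\tau_N^2)^{n_2}\ .
\]
Only patterns with $n_1+n_2=n+1$ survive. For these, the incidence graph is a tree and the steps of each space form one cycle. All degrees are even, so the walk is closed. These cactus walks are in bijection with the non-crossing partitions of the $n$ steps that have no singleton. A cycle of length $l$ has expectation $\sum_m\lambda_m^l$. Therefore $\E(\bA^n)_{11}\to m_n$ and $\sum_{j\ne1}\E(\bA^n)_{1j}\to0$. By exchangeability of the sites, this is (\ref{mom}).

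\subsection{Uniformity over small sets of sites}

The rows of $\bV$ are independent and isotropic, and they are sub-Gaussian with a constant depending only on $d$, by Hoeffding's inequality. Hence w.h.p.\ $\|\bV\|\le C\sqrt{N+L}$ \cite[Thm.~4.6.1]{vershynin}. Let $\cal G$ be the event that this bound holds and that $\|\bA\|\le C$. By (R1), $\Pb({\cal G})\to1$.

Write each coordinate of each point as the Gaussian distribution function of a standard normal variable, and call $\xi$ the vector of these variables. The map $\xi\mapsto\bV$ is $C$-Lipschitz for the Frobenius norm. On $\cal G$, the map $\xi\mapsto\bA$ therefore has Lipschitz constant $C\sqrt{N+L}/S=C/\sqrt N$. The same holds for $\psi_\bx=\bx^T\bA^n\bx$, for each unit vector $\bx$.

Extend $\psi_\bx$ from $\cal G$ to a bounded function $\tilde\psi_\bx$ with the same Lipschitz constant. By (\ref{mom}) for the powers $n$ and $2n$, and Cauchy--Schwarz on the complement of $\cal G$, we have $\E\tilde\psi_\bx\to m_n$ uniformly in $\bx$. Gaussian concentration gives
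\[
\Pb\big(|\tilde\psi_\bx-m_n|>\epsilon\big)\le2e^{-\epsilon^2N/C}
\]
for large $N$. The unit spheres of the ranges of all the $\bP_{\cal J}$ have $\frac14$-nets of total size at most $\binom N{n_N}9^{n_N+1}=e^{o(N)}$. A union bound proves (R2) for polynomials. The Weierstrass theorem and (R1) extend it to continuous functions. This completes the proof of Proposition~\ref{prop:finite}.

\section{Spectrum of MERM: case of general kernels}\label{sec:general}

\subsection{Density of eigenvalues}

For $\Gamma\in L^2$ we have $\frac1N\E\Tr(\bH-\bH[h])^2\le\|g-h\|_2^2$. By the Hoffman--Wielandt inequality, this bounds the mean squared Wasserstein distance between the two empirical laws. We let $N\to\infty$ and then $K\to\infty$, using Proposition~\ref{prop:finite} and Lemma~\ref{lem:support}(c). This proves the first part of Theorem~\ref{th:bulk}.

\subsection{Norm of the high modes}

\begin{lemma}\label{lem:norm}
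Fix $\eta>0$ and $0<\delta\le\frac12$. Let $f=f_N$ be even, with zero mean, $\|f\|_2\le\eta$ and $\|f\|_\infty\le2SN^{-\delta}$. Then $\limsup\E\|\bH[f]\|\le C_0\,\eta$, where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
{\em Decoupling.} Split the sites at random into two classes, and keep only the entries that join different classes. The average of the resulting matrix over the splitting is $\bH[f]/2$. Hence $\E\|\bH[f]\|\le2\,\E\|{\bf Y}\|$, where
\[
{\bf Y}=\sum_{i,\ell}{\bf e}_i\,{\bf y}_{i\ell}^T\ ,\qquad({\bf y}_{i\ell})_j=f(\br_i^\ell-{\bf s}_j^\ell)/S\ ,
\]
and the ${\bf s}_j^\ell$ are an independent copy of the points. Given the ${\bf s}_j^\ell$, the vectors ${\bf y}_{i\ell}$ are independent and centered. The rows of $\bf Y$ then have a common covariance matrix $\bf Q$, with $\Tr{\bf Q}=NL\|f\|_2^2/S^2\le\eta^2$.

{\em Norm of $\bf Q$.} For a unit vector $\bx$,
\[
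S^2\,\bx^T{\bf Q}\bx=\sum_\ell\zeta_\ell^2\ ,\qquad\zeta_\ell=\Big\|\sum_jx_j\,f(\cdot-{\bf s}_j^\ell)\Big\|_2\ .
\]
The $\zeta_\ell$ are independent, and $\E\zeta_\ell^2\le\eta^2$. Moving ${\bf s}_j^\ell$ changes $\zeta_\ell$ by at most $2\eta|x_j|$. The bounded differences inequality gives $\Pb(\zeta_\ell>\eta+t)\le e^{-t^2/2\eta^2}$. So $\E\exp(\zeta_\ell^2/C_1\eta^2)\le e$ for an absolute constant $C_1$, and
\[
\Pb\Big(\sum_\ell\zeta_\ell^2>C_1\eta^2(L+4N)\Big)\le e^{-4N}\ .
\]
A $\frac14$-net of size $9^N$ yields $\|{\bf Q}\|\le8C_1\eta^2/N$ with probability at least $1-e^{-N}$.

{\em Size of the summands.} Given $\br_i^\ell$, $|{\bf y}_{i\ell}|^2$ is a sum of independent variables in $[0,4N^{-2\delta}]$, with total mean at most $\eta^2/N$. The Chernoff bound gives $\Pb(|{\bf y}_{i\ell}|>N^{-\delta/2})\le C\exp(-N^\delta/4)$.

{\em Conclusion.} By symmetrization, we may multiply the ${\bf y}_{i\ell}$ by independent signs, at the cost of a factor $2$ in $\E\|{\bf Y}\|$. We then delete those of norm larger than $N^{-\delta/2}$. All norms are deterministically bounded by a power of $N$, so this changes the expectation by $o(1)$. Given the ${\bf s}_j^\ell$, the remaining summands are independent and centered, and the row covariance is at most $\bf Q$. We apply (\ref{bvh}) to the symmetric matrix having their sum and its transpose as off-diagonal blocks. Outside an event of probability $e^{-N}$, it has
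\[
\sigma^2\le\max(\Tr{\bf Q},N\|{\bf Q}\|)\le(1+8C_1)\eta^2\ ,\qquad v^2\le2\|{\bf Q}\|\ ,\qquad R\le N^{-\delta/2}\ .
\]
Taking $m_0$ large, its expected norm is at most $2\sqrt{1+8C_1}\,\eta+o(1)$.
\end{proof}

\subsection{Separation of the large terms}\label{sec:sep}

Assume that $\Gamma\in L^q$ for some $q>2$. Set $\gamma=(q-2)/2$, $\delta=\gamma/q$ and $t_N=SN^{-\delta}$. Let $g^>=g\,{\bf 1}_{|g|>t_N}$, and write
\begin{equation}
\bH=\bA+\bB\ ,\qquad\bB=\bH[g^>]\ .
\end{equation}
The mean number of terms of modulus larger than $t_N$ in a row is at most $CNL\,t_N^{-q}\le CN^{-\gamma}$, since $NL\le S^2$ and $S\ge N$. The terms in a row are independent. Hence w.h.p.\ each row holds at most $\Delta=\lceil2/\gamma\rceil$ such terms. Also, w.h.p.\ the set $\cal J$ of rows that hold one has size at most $N^{1-\gamma/2}$. The first property implies that, for every $\epsilon>0$, w.h.p.
\begin{equation}\label{Beps}
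\|\bB-\bB_\epsilon\|\le\Delta\,\epsilon\ ,\qquad\bB_\epsilon=\bH[g\,{\bf 1}_{|g|>\epsilon S}]\ .
\end{equation}

\begin{proposition}\label{prop:regular}
The matrix $\bA=\bH-\bB$ is regular with limit $(\mu,\Sigma)$.
\end{proposition}

\begin{proof}
Let $\bar g=\int g^>$ and $f=g-g^>+\bar g-h$. Then
\[
\bA=\bH[h]+\bH[f]-\bar g\,\bH[1]\ .
\]
The last matrix has norm at most $S|\bar g|\le CS\,t_N^{1-q}\le CN^{-\gamma}$. The function $f$ has zero mean, $\|f\|_2\le\|g-h\|_2+o(1)$, and $\|f\|_\infty\le2t_N$ for large $N$. Lemma~\ref{lem:norm} gives
\[
\limsup\E\|\bA-\bH[h]\|\le C_0\|g-h\|_2\ ,
\]
which vanishes as $K\to\infty$. Property (R1), and property (R2) for polynomials, now follow from Proposition~\ref{prop:finite} and Lemma~\ref{lem:support}(c). The Weierstrass theorem gives (R2) in general.
\end{proof}

We can now prove the sufficiency in Theorem~\ref{th:iff}. The tail condition implies that $\Gamma\in L^q$ for some $q>2$. For $L\sim\alpha N^a$, the product $N^2L$ is of order $S^{p_c(a)}$, and for any $L$ we have $N^2L\le S^3$. In both cases, the mean number of terms of modulus larger than $\epsilon S$ tends to zero. Thus w.h.p.\ $\bB_\epsilon=0$, so $\|\bB\|\to0$ by (\ref{Beps}), and (R1) concludes. The same argument proves Theorem~\ref{th:law}(a).

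\section{Eigenvalues missed by the resolvent}\label{sec:lower}

\subsection{Counting the outliers}

We keep the assumption and the notation of Section~\ref{sec:sep}. The next statement extends the usual relation between spikes and outliers \cite{bgn} to the perturbation $\bB$, which depends on $\bA$ and whose rank may diverge.

\begin{proposition}\label{prop:count}
Let $[x_1,x_2]$ be disjoint from $\Sigma$, and let $\theta_j=F(x_j)$. For every $\epsilon>0$, w.h.p.
\begin{equation}\label{sandwich}
n_\bB\big((\theta_1+\epsilon,\theta_2-\epsilon]\big)\ \le\ n_\bH\big((x_1,x_2]\big)\ \le\ n_\bB\big((\theta_1-\epsilon,\theta_2+\epsilon]\big)\ .
\end{equation}
The same holds for half-lines disjoint from $\Sigma$, with $F(\pm\infty)=\pm\infty$.
\end{proposition}

\begin{proof}
Let $\bP=\bP_{\cal J}$, and let $E$ be its range, which contains the range of $\bB$. Fix $x\notin\Sigma$. By (R1) and (R2), the restriction of $\bP(x-\bA)^{-1}\bP$ to $E$ equals $1/F(x)+o(1)$ in norm. Its inverse $\bT(x)$ thus exists w.h.p.\ and equals $F(x)+o(1)$.

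In the decomposition $E\oplus E^\perp$, the matrices $\bA-x$ and $\bH-x$ have the same block on $E^\perp$, and this block is invertible. Their Schur complements on $E$ are $-\bT(x)$ and $\bB-\bT(x)$. Let $n_+$ denote the number of positive eigenvalues. Additivity of inertia gives
\begin{equation}\label{inertia}
n_+(\bH-x)-n_+(\bA-x)=n_+\big(\bB-\bT(x)\big)-n_+\big(-\bT(x)\big)\ .
\end{equation}
W.h.p.\ $\bA$ has no eigenvalue in $[x_1,x_2]$. Also, $\theta_1$ and $\theta_2$ have the same sign, because $F([x_1,x_2])$ is an interval of $\Theta$. Subtracting (\ref{inertia}) at the two endpoints, we get
\[
n_\bH\big((x_1,x_2]\big)=n_+\big(\bB-\bT(x_1)\big)-n_+\big(\bB-\bT(x_2)\big)\ .
\]
Weyl's inequalities yield (\ref{sandwich}). For half-lines we use (\ref{inertia}) at the finite endpoint, where $\bA-x$ and $-\bT(x)$ are definite and of the same sign.
\end{proof}

\subsection{Case of power-law tails}

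We now prove parts (b) and (c) of Theorem~\ref{th:law}. The assumption gives $\Gamma\in L^q$ for $2<q<p$. The mean number of terms with $|g|>\epsilon S$ is equivalent to $\nu_N\epsilon^{-p}$. By pairwise independence, the mean number of pairs of such terms sharing a site is $O(\nu_N^2/N)$. This is $o(\nu_N)$, because $\nu_N/N\le cS^{2-p}$. After these pairs are deleted, $\bB_\epsilon$ is a direct sum of $2\times2$ blocks. Each remaining term gives the two eigenvalues $\pm g/S$, with eigenvectors $({\bf e}_i\pm{\bf e}_j)/\sqrt2$.

In case (c), the deletion has rank $o(\nu_N)$ in probability. The number of terms with $|g|/S$ in a given interval has variance at most its mean. By (\ref{Beps}) with $\epsilon\to0$, we get $n_\bB(I)/\nu_N\to\int_Ip\,|\theta|^{-p-1}d\theta$ for every compact interval $I$ not containing $0$. Proposition~\ref{prop:count} and the change of variable $\theta=F(x)$ give (\ref{fill}).

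In case (b), w.h.p.\ nothing is deleted. A term is independent of the family of all terms that share no point $\br_i^\ell$ with it, and it is pairwise independent of the fewer than $2N$ others. By the Chen--Stein theorem for point processes \cite{agg}, the values $|g|/S$ that exceed $\epsilon$ form a Poisson process, up to an error $O(1/NL)$ in total variation. They therefore converge to $\Xi\cap(\epsilon,\infty)$. The intensity of $\Xi$ has no atoms, so (\ref{Beps}) and (\ref{sandwich}) give the convergence of the eigenvalues and the law of the largest one.

Finally, let $\bH{\bf v}=z{\bf v}$ with $|{\bf v}|=1$ and $z\in[x_1,x_2]$. The vector ${\bf w}=\bB{\bf v}=(z-\bA){\bf v}$ is bounded and belongs to $E$. We apply (R2) to $(z-x)^{-1}$ and $(z-x)^{-2}$. The estimates are uniform in $z$ by equicontinuity, and they give
\[
\bP{\bf v}=\frac{\bf w}{F(z)}+o(1)\ ,\qquad1=|{\bf w}|^2\,\frac{F'(z)}{F(z)^2}+o(1)\ .
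\]
Hence $|\bP{\bf v}|^2=1/F'(z)+o(1)=Z'(F(z))+o(1)$, and $(\bB-F(z))\bP{\bf v}=o(1)$. The points of $\Xi$ are almost surely distinct. So, with probability as close to one as we wish, the eigenvalues of $\bB_\epsilon$ near $F([x_1,x_2])$ are simple and separated by a distance independent of $N$ and of small $\epsilon$. By (\ref{Beps}), $\bP{\bf v}$ is asymptotically parallel to one two-site eigenvector. This completes the proof of Theorem~\ref{th:law}.

\subsection{Case of the extensive eigenvalue}\label{sec:ext}

Suppose that $\Gamma\in L^q$ with $q>2$, that $\hat\Gamma({\bf 0})\ne0$ and that $L\to\infty$. Then $|\vartheta|\to\infty$ in (\ref{CH}). Since $\bu\in E$, Proposition~\ref{prop:count} also holds for the pair $\bH+\vartheta\bu\bu^T$ and $\bB+\vartheta\bu\bu^T$.

Each row of $\bB$ holds at most $\Delta$ terms, so $|\bB\bu|^2$ is w.h.p.\ bounded by a variable of mean at most $\Delta\|g^>\|_2^2\to0$. Up to $o(1)$, the eigenvalues of $\bB+\vartheta\bu\bu^T$ are therefore those of $\bB$, with one zero replaced by $\vartheta$. The bounds (\ref{sandwich}) are unchanged on compact intervals, and one half-line gains exactly one eigenvalue. Our eigenvalue counts thus apply to $\bf C$ itself, once its extensive eigenvalue is set aside.

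\subsection{Necessity of the tail condition}

Let $\Gamma\in L^2$ and $L\sim\alpha N^a$, and suppose that (\ref{pc}) fails. Fix $x$ with $\Sigma\subset[-x+1,x-1]$, and let $\pi_N$ be the probability that a term exceeds $2xS$ in modulus. The product $N^2L$ is of order $S^{p_c(a)}$, and the ratio of consecutive values of $S$ tends to one. Hence $\limsup N^2L\,\pi_N>0$.

Consider the event that the term $(1,2,\ell)$ is the only term of $H_{12}$ above $2xS$ in modulus, and that the others add up to at most $xS$ in modulus. By Chebyshev's inequality, its probability is $\pi_N(1-O(1/N))$. These $L$ events are disjoint, so $\Pb(|H_{12}|>x)\ge L\pi_N/2$ for large $N$.

The number of pairs $i<j$ with $|H_{ij}|>x$ therefore has a mean $m$ that does not tend to zero. By pairwise independence, this number is nonzero with probability at least $m/(1+m)$. Since $\|\bH\|\ge\max|H_{ij}|$, the property of having no outliers fails. Theorem~\ref{th:iff} is proved.

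\subsection{Necessity of square integrability}

Let $\Gamma\notin L^2$ and $L/N\to\alpha\in(0,\infty)$. Set $\eta=1/100$, and define $b=b_N$ by
\[
NL\int\min(g^2/b^2,1)=\eta\ .
\]
Then $b\to\infty$. Since $\int g^2=\infty$, it follows that $b/S\to\infty$. In this subsection we let $g^>=g\,{\bf 1}_{|g|>b}$, $\bar g=\int g^>$ and $f=g-g^>+\bar g$, and we call a term large if $|g|>b$. Note that $\bar g\to0$ and that $f$ has zero mean. Define
\[
\bX_1=\frac Sb\,\bH[f]\ ,\qquad\bX=\bX_1+\frac Sb\,\bH[g^>]\ ,\qquad w_1=\frac{NL\,\|f\|_2^2}{b^2}\ ,\qquad w_2=NL\int{\bf 1}_{|g|>b}\ .
\]
We have $\eta-o(1)\le w_1+w_2\le\eta$. The matrices $\bH$ and $(b/S)\bX$ differ by a rank-one matrix and a shift $o(1)$. It is thus enough to show that, on average, a fixed fraction of the eigenvalues of $\bX$ stays away from zero.

{\em Few large terms.} We have $\frac1N\E\Tr\bX_1^2=w_1(1-1/N)$. Listing the closed walks of length four, and using $\|f\|_\infty\le2b$ and $\sum_\bk\hat f(\bk)^4\le\|f\|_2^4$, we find
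\[
\frac1N\,\E\Tr\bX_1^4\le4w_1+\Big(5+\frac NL\Big)w_1^2\ .
\]
If $w_1\ge\eta/2$, the Paley--Zygmund inequality shows that a mean fraction at least $c_1=c_1(\alpha)>0$ of the eigenvalues of $\bX_1$ exceed $\sqrt\eta/3$ in modulus. The mean rank of $\bX-\bX_1$ is at most $Nw_2$. This settles the case $w_2\le c_2:=\min(c_1/2,\eta/3)$.

{\em Many large terms.} Let $w_2>c_2$. By Cauchy--Schwarz, for every $j$,
\begin{equation}\label{cs}
\Big(\frac{\bX^2}{1+\bX^2}\Big)_{11}\ge\frac{X_{1j}^2}{1+|\bX{\bf e}_j|^2}\ .
\end{equation}
Condition on the term $(1,j,\ell)$ being large. Its contribution $\zeta$ to $X_{1j}$ satisfies $|\zeta|\ge1-o(1)$. With probability at least $1-2\eta$, rows $1$ and $j$ hold no other large term. With probability at least $1-4\eta$, the other terms contribute to row $j$ of $\bX_1$ a vector of norm at most $\frac12$. When both events occur, the right-hand side of (\ref{cs}) is at least
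\[
\frac{(|\zeta|-\frac12)^2}{1+(|\zeta|+\frac12)^2}\ge\frac1{14}\ .
\]
These events are disjoint for different $(j,\ell)$. Summing over them gives $\frac1N\E\Tr\frac{\bX^2}{1+\bX^2}\ge c_2/20$ for large $N$. So a mean fraction at least $c_2/40$ of the eigenvalues have a square at least $c_2/40$. Theorem~\ref{th:bulk} is proved.

\section{Applications}\label{sec:app}

\subsection{Overlaps of place fields}

In the basic model of \cite{bm}, $\Gamma$ is the volume of the intersection of two balls, and is bounded. Theorems~\ref{th:bulk} and~\ref{th:iff} and Section~\ref{sec:ext} prove what was expected there. For $L/N\to\alpha\in(0,\infty)$, equation (\ref{bmeq}) gives the density of eigenvalues of $\bf C$. Apart from the extensive one, all eigenvalues approach the support of this density.

\subsection{Coulomb and power-law kernels}

Let $\Gamma=|\br|^{-\beta}$, where $|\br|$ is the periodic distance and $0<\beta<D/2$. Theorem~\ref{th:law} applies with $p=D/\beta$ and with $c$ equal to the volume of the unit ball. There are three regimes.
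\begin{itemize}
\item For $\beta<D/3$, there are no outliers, whatever the polynomially bounded $L$.
\item For $\beta=D/3$, $\nu_N=\frac c2\tau_N(1-\tau_N^2)$. This includes $1/r$ in three dimensions, as well as $\cos(k_0r)/r$, which has the same tail. For these two kernels and $L/N\to\alpha$,
\begin{equation}
\nu=\frac{2\pi}3\,\frac{\alpha}{(1+\alpha)^{3/2}}\ .
\end{equation}
Outliers are absent for $L\ll N$ and for $L\gg N$. For $0<\alpha<\infty$ they occur with positive probability in every gap of the support, and they are localized in part on two sites.
\item For $D/3<\beta<D/2$, the number of outliers diverges in the window
\begin{equation}
N^{p-2}\ll L\ll N^{(4-p)/(p-2)}\ ,
\end{equation}
and there are none when $L$ is much smaller than its lower end or much larger than its upper end. For $L\propto N$, the spectrum becomes dense in the real line by (\ref{fill}), although the density of eigenvalues is still given by $\mu$.
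\end{itemize}

\subsection{Kernels with the same resolvent}

Equation (\ref{bmeq}) depends only on the list of the Fourier coefficients, and not on the momenta that carry them. We now find when this list is enough to exclude outliers.

\begin{corollary}\label{cor:iso}
Let $L/N\to\alpha\in(0,\infty)$, and let $\lambda_1\ge\lambda_2\ge\dots>0$ be square summable. Consider the even kernels whose nonzero coefficients $\hat\Gamma(\bk)$, $\bk\ne{\bf 0}$, are the $\lambda_n$, each carried by one pair $\pm\bk$. They all have the same law $\mu$. If $n^{2/3}\lambda_n\to0$, they all have no outliers. Otherwise, in dimension $D=1$, the kernel
\[
\Gamma_1(r)=2\sum_{n\ge1}\lambda_n\cos(2\pi\,2^nr)\quad\text{has no outliers, while}\quad\Gamma_2(r)=2\sum_{n\ge1}\lambda_n\cos(2\pi nr)
\]
has outliers with a probability that does not tend to zero.
\end{corollary}

\begin{proof}
Suppose that $n^{2/3}\lambda_n\to0$, and split the series of $g$ after $n=\lceil t^3\rceil$ pairs. The first part is uniformly $o(n^{1/3})=o(t)$. The second has squared $L^2$ norm $o(n^{-1/3})=o(1/t)$. Chebyshev's inequality gives $\omega(t)=o(t^{-3})$, and Theorem~\ref{th:iff} applies.

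A lacunary series with square-summable coefficients belongs to $L^4$ \cite[Ch.~V]{zygmund}, so $\Gamma_1$ has no outliers. Suppose that the same holds for $\Gamma_2$. Then $\omega(t)=o(t^{-3})$ by Theorem~\ref{th:iff}. The Fej\'er kernel ${\cal F}_n$ satisfies $0\le{\cal F}_n\le n$ and $\int{\cal F}_n=1$. Hence
\[
(n-1)\lambda_n\le\int\Gamma_2\,{\cal F}_n\le t+n\int|\Gamma_2|\,{\bf 1}_{|\Gamma_2|>t}=t+n\,o(t^{-2})\ .
\]
Taking $t=\epsilon n^{1/3}$ with $\epsilon$ arbitrary shows that $n^{2/3}\lambda_n\to0$.
\end{proof}

For $\lambda_n=n^{-\kappa}$ with $\frac12<\kappa\le\frac23$, no criterion based on the limiting resolvent can therefore decide whether there are outliers.

\section{Conclusion}\label{sec:concl}

We have established the range of validity of the implicit equation for MERM. For $L$ proportional to $N$, the density of eigenvalues requires a second moment of the kernel, and the full spectrum requires a vanishing weak third moment. Neither condition can be relaxed. Between the two, and for power-law tails, the missing eigenvalues come from single large terms, that is, from close pairs of points when the singularity is at the origin. They are placed by the same function $Z$ that defines the bulk.

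Several questions remain. Our results concern the scale $S$ of the largest regular eigenvalues, so for $L\ll N$ they do not resolve the accumulation of the spectrum at zero. We have used translation invariance and independence of the spaces throughout. The diluted and multi-field variants of \cite{bm} and non-periodic boundaries are therefore not covered. It would also be interesting to know whether, in the regime of Theorem~\ref{th:law}(c), each outlying eigenvector selects one pair of sites or spreads over many.

\begin{thebibliography}{99}
\bibitem{mpz} M. M\'ezard, G. Parisi and A. Zee, Nucl. Phys. B {\bf 559}, 689 (1999).
\bibitem{review} A. Goetschy and S. E. Skipetrov, {\em Euclidean random matrices and their applications in physics}, arXiv:1303.2880.
\bibitem{waves} S. E. Skipetrov and A. Goetschy, J. Phys. A {\bf 44}, 065102 (2011).
\bibitem{kg} V. Koltchinskii and E. Gin\'e, Bernoulli {\bf 6}, 113 (2000).
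\bibitem{prl} A. Battista and R. Monasson, Phys. Rev. Lett. {\bf 124}, 048302 (2020).
\bibitem{bm} A. Battista and R. Monasson, {\em On the spectrum of multi-space Euclidean random matrices}, arXiv:2003.07590.
\bibitem{baiyin} Z. D. Bai and Y. Q. Yin, Ann. Probab. {\bf 16}, 1729 (1988).
\bibitem{abp} A. Auffinger, G. Ben Arous and S. P\'ech\'e, Ann. Inst. H. Poincar\'e Probab. Stat. {\bf 45}, 589 (2009).
\bibitem{bbp} G. Biroli, J.-P. Bouchaud and M. Potters, Europhys. Lett. {\bf 78}, 10001 (2007).
\bibitem{diaconu} S. Diaconu, {\em More limiting distributions for eigenvalues of Wigner matrices}, Ann. Probab. {\bf 51} (2023).
\bibitem{han} Y. Han, {\em Deformed Fr\'echet law for Wigner and sample covariance matrices with tail in crossover regime}, arXiv:2402.05590.
\bibitem{bvh} T. Brailovskaya and R. van Handel, {\em Universality and sharp matrix concentration inequalities}, Geom. Funct. Anal. {\bf 34}, 1734 (2024); arXiv:2201.05142.
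\bibitem{bgp} F. Benaych-Georges and S. P\'ech\'e, Ann. Inst. H. Poincar\'e Probab. Stat. {\bf 50}, 1385 (2014).
\bibitem{cs} X. Cheng and A. Singer, Random Matrices Theory Appl. {\bf 2}, 1350010 (2013).
\bibitem{fm} Z. Fan and A. Montanari, Probab. Theory Relat. Fields {\bf 173}, 27 (2019).
\bibitem{bvz} J. Bryson, R. Vershynin and H. Zhao, Random Matrices Theory Appl. {\bf 10}, 2150040 (2021).
\bibitem{ns} A. Nica and R. Speicher, {\em Lectures on the Combinatorics of Free Probability} (Cambridge University Press, 2006).
\bibitem{sc} J. W. Silverstein and S.-I. Choi, J. Multivariate Anal. {\bf 54}, 295 (1995).
\bibitem{bbvh} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, Invent. Math. {\bf 234}, 419 (2023).
\bibitem{vershynin} R. Vershynin, {\em High-Dimensional Probability} (Cambridge University Press, 2018).
\bibitem{bgn} F. Benaych-Georges and R. R. Nadakuditi, Adv. Math. {\bf 227}, 494 (2011).
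\bibitem{agg} R. Arratia, L. Goldstein and L. Gordon, Ann. Probab. {\bf 17}, 9 (1989).
\bibitem{zygmund} A. Zygmund, {\em Trigonometric Series}, Vol. I (Cambridge University Press, 1959).
\end{thebibliography}

\end{document}
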